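# Too fast to be lazy? The infinite-width limit of batch-normalized networks at a constant learning rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width theories of deep networks rescale the initialization or the learning rate as the width $n$ grows. Under standard initialization, learning rates above $n^{-1/2}$ are classified as catastrophically unstable. In this work, we: (1) derive the infinite-width limit of batch-normalized networks trained with standard initialization and a single learning rate that does not depend on $n$, and prove convergence at rate $n^{-1/2+o(1)}$ whenever the limit is non-degenerate; (2) prove convergence for any fixed number of steps, with no hypothesis on the limit, for a family of residual networks of arbitrary depth; (3) prove that in pre-activation ResNets with smooth activations, the correlation between the neural tangent kernels before and after a gradient step converges to a number below one, however small the learning rate.

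## 1 Introduction

A practitioner who widens a batch-normalized ResNet usually keeps the initialization rule and the learning rate as they were. Goldblum et al. (2020) widened ResNets under standard initialization and saw the opposite of what kernel theory (Jacot et al., 2018) suggests. The wider the network, the less its trained neural tangent kernel (NTK) resembled the initial one. They traced the effect to batch normalization and skip connections, and asked for a wide-network theory that includes both.

Existing theory stops short of this recipe. Yang & Hu (2021) show that the standard parameterization is stable only at learning rates $O(1/n)$, where it gives a kernel method. Haas et al. (2025) show that the cross-entropy loss extends the usable range to $O(n^{-1/2})$. At that edge the hidden layers learn and the input layer is frozen. Beyond it, the activations of unnormalized networks diverge.

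We show that with batch normalization there is a limit at learning rates of order one. Our results are the following.

- **A constant learning rate has an infinite-width limit.** The first step inflates the hidden pre-activations by a factor of order $\sqrt n$. Normalization then shrinks later gradients by exactly the factor that puts all layers on the feature-learning scale. In the limit, the first gradient replaces the initial hidden weights, and cross-entropy becomes the perceptron loss. Theorem 1 covers convolutions, skip connections, minibatches, momentum and weight decay, under a non-degeneracy condition on the limit.
- **Skip connections can rule out degeneracy.** The limit divides by batch standard deviations with no stabilizing constant. Theorem 2 controls this singularity for a family of ResNets, at any depth and for any fixed number of steps.
- **The NTK trend reverses.** Theorem 3 shows that one step decorrelates the normalized hidden pre-activations from their initial values. It also rotates the NTK by an amount that survives both infinite width and vanishing learning rate.

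Throughout, activations are smooth and the number of steps is fixed as $n\to\infty$.

## 2 Normalization and scale: What does a constant learning rate do to a wide network?

Normalization is known to regulate step sizes. Arora et al. (2019) prove that scale-invariant weights tune their own learning rate at fixed width. Yang et al. (2019) observe that gradients of deep batch-normalized networks equilibrate after one step. Ma & Ying (2021) describe a "first-step amplification" of small neurons in two-layer networks. We determine how this effect scales with width.

Feature matrices have $n$ columns, called *channels*, and $u_i$ is column $i$ of $u$. Rows index samples or sample–pixel pairs. We write $\|u\|_p=(\frac1n\sum_i|u_i|^p)^{1/p}$. For $h\in\mathbb R^m$, let $P$ subtract the mean, and put
$$\sigma_\epsilon(h)=\Big(\frac{|Ph|^2}{m}+\epsilon\Big)^{1/2},\qquad N_\epsilon(h)=\frac{Ph}{\sigma_\epsilon(h)},\qquad J_\epsilon(h)=\frac{P-N_\epsilon(h)N_\epsilon(h)^\top/m}{\sigma_\epsilon(h)}.$$
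So $N_\epsilon$ is batch normalization (Ioffe & Szegedy, 2015) and $J_\epsilon$ is its Jacobian. Fix $\epsilon>0$. On a batch $\xi$ of $B$ samples, the network computes
$$
\begin{gathered}
h^1=\xi W^{\rm in},\qquad h^l=\sum_e S_{le}\,x^{k(e)}W^e\quad(2\le l\le L),\qquad z^l_i=N_\epsilon(h^l_i),\\
x^l_i=\Psi^l\big(\gamma^l_iz^l_i+\beta^l_i\mathbf 1;\ x^1_i,\dots,x^{l-1}_i\big),\qquad f=R\,x^LV\in\mathbb R^{B\times C}.
\end{gathered}\tag{1}
$$
There are finitely many hidden matrices $W^e\in\mathbb R^{n\times n}$, and $W^e$ reads layer $k(e)\in\{1,\dots,L-1\}$. The matrices $R$ and $S_{le}$ are fixed, with $S_{le}=0$ unless $k(e)<l$. Each $\Psi^l$ has a bounded, Lipschitz derivative.

A convolution has one $W^e$ per filter offset, with $S_{le}$ a shift. Skip connections enter through $\Psi^l$, or through one $W^e$ feeding several layers.

Initially $\gamma=1$, $\beta=0$, and the weights are independent $\mathcal N(0,1/\text{fan-in})$. A constant gain, as in He initialization, only rescales the Gaussians below. Let $\mathcal L_t$ be the mean cross-entropy on a given batch $\xi(t)$ with one-hot labels $Y(t)$. The full parameter vector follows
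$$\Theta(t)=d_t\,\Theta(0)-\eta\sum_{s<t}c_{ts}\nabla\mathcal L_s(\Theta(s)),\tag{2}$$
where $\eta>0$, $d_t$ and $c_{ts}$ **do not depend on $n$**. Plain SGD is $d_t=c_{ts}=1$. Other coefficients give schedules, momentum and weight decay.

Let $b^l_i$ be the gradient that reaches $x^l_i$ through the matrices $W^e$ and $V$. The rest of backpropagation stays inside channel $i$. The gradient $\delta^l_i$ at the first argument of $\Psi^l$ is linear in $b^l_i,\dots,b^L_i$, with coefficients that are polynomials in derivatives of the $\Psi$'s. Then
$$a^l_i=\gamma^l_iJ_\epsilon(h^l_i)\delta^l_i,\qquad \bar a^e_i=\sum_lS_{le}^\top a^l_i,\qquad q_i=\Big(\xi^\top a^1_i,\ \big(\langle\delta^l_i,z^l_i\rangle,\langle\delta^l_i,\mathbf 1\rangle\big)_l\Big).\tag{3}$$
Here $q_i$ is the gradient for the channel's own parameters $\theta_i=(W^{\rm in}_i,(\gamma^l_i,\beta^l_i)_l)$.

We now **change units**, keeping the same letters. Put $\lambda=\eta\sqrt n$.

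- At step $0$, the gradients $b,\delta,a,\bar a,q$ are those of $\sqrt n\,\mathcal L_0$.
- At steps $t\ge1$, we divide $h^l$ by $\lambda$ for $l\ge2$, and take gradients of $\mathcal L_t/\eta$ in the new variables.

Let $v_i\in\mathbb R^C$ be row $i$ of $V/\eta$. Define the *order parameters*
$$K^l_n(t,s)=\frac1n\sum_ix^l_i(t)x^l_i(s)^\top,\qquad Q^e_n(t,s)=\frac1n\sum_i\bar a^e_i(t)\bar a^e_i(s)^\top,\qquad F_n(t)=\frac1n\sum_iRx^L_i(t)v_i(t)^\top.$$

**Lemma 1.** *At steps $t\ge1$, layers $l\ge2$ use $N_{\epsilon/\lambda^2}$ and $J_{\epsilon/\lambda^2}$, and*
$$
\begin{aligned}
h^l_i(t)&=\sum_eS_{le}\Big[\rho^e_i(t)-\sum_{s<t}c_{ts}K_n^{k(e)}(t,s)\,\bar a^e_i(s)\Big]&&(l\ge2),\\
b^l_i(t)&=\sum_{e:\,k(e)=l}\Big[\tilde\rho^e_i(t)-\sum_{s<t}c_{ts}Q^e_n(t,s)\,x^l_i(s)\Big]&&(l<L),\\
b^L_i(t)&=R^\top\chi(t)v_i(t),\qquad \chi(t)=\big(\operatorname{softmax}(\eta nF_n(t))-Y(t)\big)/B,\\
v_i(t)&=d_tv_i(0)-\sum_{s<t}c_{ts}\,\chi(s)^\top Rx^L_i(s),\\
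\theta_i(t)&=d_t\theta_i(0)-\eta n^{-1/2}c_{t0}\,q_i(0)-\eta^2\sum_{1\le s<t}c_{ts}\,q_i(s),
\end{aligned}\tag{4}
$$
*where $\rho^e(t)=d_t\,x^{k(e)}(t)W^e(0)/\lambda$ and $\tilde\rho^e(t)=d_t\,\bar a^e(t)W^e(0)^\top/\lambda$.*

*Proof.* See Appendix A.1. ∎

The only positive power of $n$ left in (4) is inside the softmax. The initial hidden matrices appear only in $\rho$ and $\tilde\rho$, divided by $\lambda$.

## 3 The infinite-width limit: Is there anything to converge to?

Known feature-learning limits of deep networks prescribe width-dependent scalings (Yang & Hu, 2021; Chaintron et al., 2026). The one closest in form to ours is due to Hajjar et al. (2021). They start unnormalized networks from small weights, and choose layer-dependent learning rates, with special exponents for the first step, so that the first gradient replaces the initial hidden weights. Lemma 1 suggests that batch normalization produces such a structure with no scaling rule at all.

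The limit describes one random channel, whose variables $h,z,x,a,\bar a$ we write in capitals. Its order parameters $K^l,Q^e,F$ are defined as above with expectations in place of averages. All expectations are conditional on the initial logits $f_0$, which remain random.

**Definition 3.1 (The limit).** Step $0$ is generated by a *seed* of independent Gaussians,
$$W^{\rm in}_i\ \text{as at initialization},\qquad U^e\sim\mathcal N(0,K^{k(e)}(0,0)),\qquad \nu\sim\mathcal N(0,I_C),\qquad \Gamma^e\sim\mathcal N(0,Q^e(0,0)).$$
The forward pass is (1) with $H^l=\sum_eS_{le}U^e$. The matrix $f_0$ has independent $\mathcal N(0,RK^L(0,0)R^\top)$ columns, and $\chi(0)=(\operatorname{softmax}f_0-Y(0))/B$. The backward pass is (3) with $b^L=R^\top\chi(0)\nu$ and $b^l=\sum_{k(e)=l}\Gamma^e$.

Steps $t\ge1$ follow (4) with $\rho$, $\tilde\rho$, $v(0)$, $q(0)$ and $\epsilon/\lambda^2$ set to zero, and with $\chi(t)=(\pi(t)-Y(t))/B$. Each row of $\pi(t)$ is a probability vector supported on the largest entries of that row of $F(t)$.

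Thus $\chi(t)$ is a subgradient of the perceptron loss $\frac1B\sum_b(\max_cF_{bc}-F_{b,y_b})$. The recursion divides by $\sigma_0(H^l(t))$, and we measure this singularity by
$$\Lambda_t=\prod_{s=1}^t\max\Big(1,\ \max_{l\ge2}\frac1{\sigma_0(H^l(s))}\Big),\qquad\Lambda_0=1.$$

**Definition 3.2.** The limit is *regular through step $T$* if $\mathbb E\Lambda_T^p<\infty$ for some $p>4$, and every row of $F(t)$ has a unique largest entry for $1\le t<T$.

We view the NTK on the batch $\xi(t)$ as the quadratic form $\Phi_n(t)[\omega]=|\nabla_\Theta\langle\omega,f\rangle|^2$ in $\omega\in\mathbb R^{B\times C}$. A subscript $\omega$ marks a backward pass run with $\omega$ in place of $\chi(t)$. Set
$$\Phi(t)[\omega]=\operatorname{tr}\big(\omega^\top RK^L(t,t)R^\top\omega\big)+\sum_e\operatorname{tr}\big(K^{k(e)}(t,t)Q^e_\omega(t,t)\big)+\mathbb 1_{t\ge1}\,\eta^2\,\mathbb E|q_\omega(t)|^2.\tag{5}$$

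**Theorem 1.** *Consider any network (1), trained by (2) with any fixed $\eta>0$. The network can be coupled with $f_0$ and with $n$ conditionally independent copies of the limiting channel so that the following holds. For almost every $f_0$ whose limit is regular through step $T$, and every $\kappa>0$, with conditional probability tending to one,*
$$|F_n(t)-F(t)|+|K^l_n(t,s)-K^l(t,s)|+\|z^l(t)-Z^l(t)\|_2+\big|\tfrac1n\Phi_n(t)-\Phi(t)\big|\le n^{-1/2+\kappa}$$
*for all $l$ and all $0\le s\le t\le T$, where $F(0)=0$.*

*Proof.* The idea is that channel $i$ amplifies errors by at most $\Lambda_{T,i}^2$, which is $o(\sqrt n)$ in all channels at once. See Appendices A.2 and A.3. ∎

**Remark 3.1 (The role of the learning rate).** In the limit, $\eta$ appears only as the step size $\eta^2$ of the input layer and the affine parameters. These have width-independent updates, unlike the input layer at the $n^{-1/2}$ edge. The hidden layers take steps of unit size whatever the value of $\eta$. Raw pre-activations are on the scale $\eta\sqrt n$ and logits on the scale $\eta n$, but the normalized features and the rescaled logits, which determine the predictions, converge.

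## 4 Skip connections: Can a channel lose its variance?

Regularity is a real hypothesis. A channel whose learned filter is nearly orthogonal to the centered features of a batch has a tiny variance, and it sends an enormous gradient backward. Such maps are not pseudo-Lipschitz, so the master theorem used by Yang & Hu (2021) does not apply. We now give networks for which convergence needs no hypothesis on the limit.

From here on, networks are fully connected, $R=I$, and $y^l_i=\gamma^l_iz^l_i+\beta^l_i\mathbf 1$.

**Assumption A.** The activation $\phi$ is $C^2$ with $\phi'$ and $\phi''$ bounded, $\phi'>0$ and $\phi''(0)\ne0$. The first layer is $x^1=\phi(y^1)$, and its initial kernel $K:=K^1(0,0)$ is positive definite.

This holds for softplus whenever the centered inputs are pairwise linearly independent (Appendix A.6). Consider the ResNet
$$h^l=x^{l-1}W^l\quad(l\ge2),\qquad x^l=x^{l-1}+\alpha\,\phi(y^l)\quad(1<l<L),\qquad x^L=\phi(y^L).\tag{6}$$
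For $L=2$ this is the plain batch-normalized network with two hidden layers.

**Theorem 2.** *Train (6) by full-batch gradient descent on a dataset that satisfies Assumption A and contains each of $C\ge5$ classes. For every $L\ge2$ and $T$ there is $\eta_0>0$, independent of the width, such that for all $\eta,\alpha\in(0,\eta_0]$:*

1. *The limit is well defined through step $T$, for every $f_0$ and every way of breaking ties.*
2. *Under the coupling of Theorem 1, the distance from $(F_n(t),K^l_n(t,s))_{l,\ s\le t\le T}$ to the set of limiting trajectories tends to zero in probability. When no tie occurs, this set is a single point.*

*Proof.* The skip connections keep every kernel that feeds a hidden matrix close to $K$. Gradients through a normalization are orthogonal to its input, and this forces a channel's standard deviation to dominate all of its past gradients. See Appendix A.4. ∎

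**Remark 4.1 (Small constants do not make the network lazy).** By Remark 3.1, a small $\eta$ does not shrink the hidden updates. Flipping the signs of $\nu$ and all $\Gamma^e$ negates $Z^l(1)$ and fixes $Z^l(0)$. So whenever the first step of the limit is defined,
$$\mathbb E\,Z^l(1)Z^l(0)^\top=0\qquad(l\ge2).\tag{7}$$

## 5 Kernel theory: Why does the trend reverse?

Movement of the NTK has been tied to the ratio of depth to width (Hanin & Nica, 2020; Matveev et al., 2026). That effect fades as a network of fixed depth is widened, so it cannot account for the observation of Goldblum et al. (2020). Our limit produces an effect that persists. Consider the pre-activation ResNet
$$h^2=x^1W^2,\qquad h^l=h^{l-1}+x^{l-1}W^l\quad(l\ge3),\qquad x^l=\phi(y^l).\tag{8}$$
Take one plain gradient step on a batch. Let $r_n(\eta)$ be the correlation coefficient between the entries of the NTK on that batch before and after the step. This is the statistic that Goldblum et al. use.

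**Theorem 3.** *Let Assumption A hold, with $L\ge3$, $B\ge6$ and $C\ge2$. For every $\eta>0$ and every $f_0$, the limit of (8) is regular through step $1$. Under the coupling of Theorem 1, in probability,*
$$\tfrac1nz^l(1)z^l(0)^\top\to0\quad(l\ge2),\qquad r_n(\eta)\to r(\eta),$$
*where for every $f_0$ the function $r$ is continuous and strictly less than $1$ on $[0,\infty)$.*

*Proof.* The skip connections carry one non-degenerate Gaussian into every layer, which gives regularity. We then find a linear functional that vanishes on the initial NTK and on constants, but not on the trained NTK. See Appendix A.5. ∎

At any fixed width, $r_n(\eta)\to1$ as $\eta\to0$ by continuity. Yet $r(0)<1$. Hence, given any width $n_0$, a small enough learning rate makes the correlation at width $n_0$ exceed the correlation at each sufficiently large width, with probability as close to one as desired. Widening the network makes its NTK less stable.

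**Remark 5.1 (Relation to the experiments).** Goldblum et al. train convolutional ReLU networks for many epochs. Theorem 3 establishes a mechanism for their reversal, and does not derive their curves. It also makes no claim about networks without skip connections.

## 6 Conclusion

Batch-normalized networks can have an infinite-width limit without any rescaling of the training recipe. First, we identified this limit and proved convergence whenever it is regular. Second, we proved convergence for a family of ResNets with no hypothesis on the limit. Finally, we showed that the limit reverses the wide-network trend of the NTK. We have not proved regularity for general architectures over many steps, and our results do not cover ReLU or training times that grow with the width.

## A Appendix

Estimates are conditional on $f_0$. We write $X\prec X'$ if, for every $\kappa>0$, with probability tending to one, $|X|\le n^\kappa X'$ simultaneously for all channels or entries involved. The letter $M$ denotes constants independent of $n$ and of the channel.

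### A.1 Proof of Lemma 1

We have $N_\epsilon(\lambda h)=N_{\epsilon/\lambda^2}(h)$. Since $\lambda/\eta=\sqrt n$, at every step and for $l\ge2$ the rescaled $a^l$ equals $\sqrt n$ times the gradient of the loss in the original $h^l$. Hence $\nabla_{W^e}\mathcal L_s=x^{k(e)}(s)^\top\bar a^e(s)/\sqrt n$, and (2) gives
$$\frac{W^e(t)}{\lambda}=\frac{d_tW^e(0)}{\lambda}-\frac1n\sum_{s<t}c_{ts}\,x^{k(e)}(s)^\top\bar a^e(s).$$
In the new units, this matrix sends $x^{k(e)}(t)W^e(t)/\lambda$ forward and $\bar a^e(t)W^e(t)^\top/\lambda$ backward. These are the first two lines of (4). The others follow from $f=\eta nF_n$, from $\nabla_V\mathcal L_s=x^L(s)^\top R^\top\chi(s)$, and from the units of $q$. ∎

### A.2 The coupling at initialization

**Lemma 2.** *The network, $f_0$, and $n$ conditionally i.i.d. seeds can be coupled so that:*

*(a) Every channel variable at step $0$, and $\chi(0)$, differs from its limiting counterpart by $\prec n^{-1/2}$. Also $V(0)\prec n^{-1/2}$.*

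*(b) If the array $G$ is a function of the seeds and $f_0$, and $g$ is any array of the same shape, then*
$$\lambda^{-1}\max_i|(gW^e(0))_i|\prec n^{-1/2}\|G\|_2+\|g-G\|_2,$$
*and likewise for $W^e(0)^\top$.*

*Proof.* We use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). Let $y$ have $n$ columns and put $\Sigma=yy^\top/n$. Let $\zeta$ and $W'$ be independent of each other and of $y$, with i.i.d. $\mathcal N(0,1)$ and $\mathcal N(0,1/n)$ entries respectively. Define
$$\mathcal G(y,\zeta,W')=W'+\tfrac1ny^\top\Sigma^+(\Sigma^{1/2}\zeta-yW').$$
Given $y$, this matrix has i.i.d. $\mathcal N(0,1/n)$ entries, and $y\,\mathcal G=\Sigma^{1/2}\zeta$. If $y\prec1$ and $\Sigma^+\prec1$, then $\mathcal G-W'\prec1/n$ entrywise.

We also use that, near a positive semidefinite $\Sigma_0$, the square root and the pseudo-inverse are Lipschitz on symmetric matrices with range inside that of $\Sigma_0$.

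*Forward pass.* Use the same input weights in the network and in the seeds. In order of increasing $k(e)$, draw a fresh $\zeta^e$ and set
$$u^e=K_n^{k(e)}(0,0)^{1/2}\zeta^e,\qquad U^e=K^{k(e)}(0,0)^{1/2}\zeta^e.$$
Use $u^e$ as the value of $x^{k(e)}W^e$. Generate $x^LV$ and $f_0$ in the same way from one matrix $\zeta^V$.

By induction, the range of $K^l_n(0,0)$ lies in that of $K^l(0,0)$. Indeed, the inputs $(W^{\rm in}_i,(u^e_i)_{k(e)<l})$ then lie in the support of their limiting law. The vector $x^l_i$ is the same continuous function of them as $X^l$ is, so it is orthogonal to $\ker K^l(0,0)$.

That function is also bounded and Lipschitz. A second induction, using Chebyshev's inequality, gives $K^l_n(0,0)-K^l(0,0)\prec n^{-1/2}$ and $u^e_i-U^e_i\prec n^{-1/2}$. This proves (a) for the forward pass and for $\chi(0)$.

*Backward pass.* Let $\tilde V$ have rows $\nu_i/\sqrt n$, and put $V(0)=\mathcal G(x^L,\zeta^V,\tilde V)$. Row $i$ of $\sqrt n\,V(0)$ differs from $\nu_i$ by $\prec n^{-1/2}$.

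Now take the hidden matrices in order of decreasing $k(e)$, and drop superscripts. The arrays $\bar a$ and $\bar A$ are already determined, and $\bar a-\bar A\prec n^{-1/2}$. With fresh $\zeta'$ and $W'$, set
$$\Gamma=Q(0,0)^{1/2}\zeta',\qquad\tilde W^\top=\mathcal G(\bar A,\zeta',W'^\top),\qquad W(0)=\mathcal G(x,\zeta,\tilde W).$$
The matrix $\tilde W$ is Gaussian and independent of everything built before it, so the network has the correct law. Moreover,
$$\bar aW(0)^\top=\bar A\tilde W^\top+(\bar a-\bar A)\tilde W^\top+\tfrac1n\big(\bar au^\top-\bar a\tilde W^\top x^\top\big)K_n(0,0)^+x.$$

- The first term is $(\bar A\bar A^\top/n)^{1/2}\zeta'$. It differs from $\Gamma$ by $\prec n^{-1/2}$, because the columns of $\bar A$ are i.i.d. and lie in the range of $Q(0,0)$.
- The second term and $\bar a\tilde W^\top x^\top/n$ are conditionally centered Gaussians with variance $\prec1/n$.
- We have $\bar au^\top/n\prec n^{-1/2}$. Indeed $\mathbb E\bar AU^\top=0$, since $\bar A$ is linear in the centered backward Gaussians.

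So $\bar aW(0)^\top-\Gamma\prec n^{-1/2}$. The coefficients in (3) are bounded and Lipschitz, so the induction continues. This proves (a).

For (b), note that $W(0)-W'\prec1/n$ entrywise, and that $W'$ is independent of the seeds and $f_0$. Hence $GW(0)\prec\|G\|_2$. Each column of $(g-G)W(0)$ has norm at most $\sqrt n\,\|g-G\|_2\|W(0)\|_{\rm op}$, and $\|W(0)\|_{\rm op}\le3$ with probability tending to one. The transpose is handled in the same way. ∎

### A.3 Proof of Theorem 1

Run the limiting recursion from each of the $n$ seeds. The *error* of a variable is its difference from its limiting counterpart.

The limiting variables of step $0$ have Gaussian tails. At steps $t\ge1$, induction shows that $X,Z,b,\delta,q,v,\gamma,\beta$ are bounded, and that $|A^l(t)|\le M\Lambda_t/\Lambda_{t-1}$. Since $p>4$, we obtain three facts:

- $\max_i\Lambda_{T,i}\prec n^{1/p}$, so $n^{-1/2}\Lambda_{T,i}^2\prec n^{-(1/2-2/p)}$ is polynomially small in every channel.
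- $\frac1n\sum_i\Lambda_{T,i}^4\prec1$.
- Every order parameter is the mean of a square-integrable function of the seed. Its average over the $n$ seeds therefore differs from it by $\prec n^{-1/2}$.

We prove the following by induction, in the order of computation:

> Channel variables of step $t$ have error $\prec n^{-1/2}\Lambda_{t,i}^2$, and order parameters have error $\prec n^{-1/2}$.

By the first two facts, such channel errors are uniformly $o(1)$, and are $\prec n^{-1/2}$ in $\|\cdot\|_2$. Lemma 2(a) gives the case $t=0$.

Let $t\ge1$, and write $E_i=n^{-1/2}\Lambda_{t-1,i}^2$ and $\vartheta_i=\Lambda_{t,i}/\Lambda_{t-1,i}$. For $1\le s<t$, the rows of $F(s)$ have unique maxima, so $\chi(s)$ has exponentially small error. By (4), the errors of $v_i(t)$ and $\theta_i(t)$ are $\prec E_i$. So are the forward errors in layer 1, since $N_\epsilon$ and $J_\epsilon$ are bounded and Lipschitz.

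*Forward pass.* Suppose the claim holds below layer $l\ge2$. The features there are bounded, so their kernels $K_n(t,s)$ have error $\prec n^{-1/2}$. Lemma 2(b) gives $\rho^e_i(t)\prec n^{-1/2}$ for $k(e)<l$. As $\bar A_i(s)\prec\Lambda_{t-1,i}$ for $s<t$, the error of $h^l_i(t)$ is $\prec E_i$. Also $\sqrt\epsilon/\lambda\prec E_i$.

The maps $(Ph,\tau)\mapsto N_{\tau^2}(h)$ and $(Ph,\tau)\mapsto J_{\tau^2}(h)$ are smooth away from the origin and homogeneous of degrees $0$ and $-1$. We have $\sigma_0(H^l_i(t))\ge1/\vartheta_i$, and $E_i\vartheta_i$ is polynomially small by the first fact. Therefore
$$z^l_i(t)-Z^l_i(t)\prec E_i\vartheta_i,\qquad J_{\epsilon/\lambda^2}(h^l_i(t))-J_0(H^l_i(t))\prec E_i\vartheta_i^2.\tag{9}$$
Since $\Psi^l$ and its derivative are Lipschitz, their values have error $\prec E_i\vartheta_i$. After the last layer, $K^L_n(t,s)$ and $F_n(t)$ have error $\prec n^{-1/2}$.

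*Backward pass.* This is run with $\chi(t)$ if $t<T$, and with any fixed $\omega$ if $t\le T$. The error of $b^L_i(t)$ is $\prec E_i$. Suppose the same holds for $b^l_i(t),\dots,b^L_i(t)$. Then $\delta^l_i(t)$ has error $\prec E_i\vartheta_i$. By (3) and (9), the error of $a^l_i(t)$ is
$$\prec E_i\vartheta_i^2=n^{-1/2}\Lambda_{t,i}^2.$$
For $k(e)=l-1$ and $s\le t$, the error of $Q^e_n(t,s)$ is then $\prec n^{-1/2}\cdot\frac1n\sum_i\Lambda_{t,i}^3\prec n^{-1/2}$. Lemma 2(b) gives $\tilde\rho^e_i(t)\prec n^{-1/2}$. So $b^{l-1}_i(t)$ has error $\prec E_i$, and the pass continues. At the end, $q_i(t)$ has error $\prec E_i\vartheta_i$. This closes the induction.

*The NTK.* For $t\ge1$, the gradients of $\langle\omega,f\rangle$ in $V$, $W^e$ and $\theta_i$ are
$$(x^L)^\top R^\top\omega,\qquad (x^{k(e)})^\top\bar a^e_\omega/\sqrt n,\qquad \eta\,q_{\omega,i}.$$
So $\Phi_n(t)[\omega]/n$ is (5) with channel averages in place of expectations, and its error is $\prec n^{-1/2}$.

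At $t=0$, the parameters $\theta_i$ contribute $\prec1/n$, and we apply Lemma 2(a) with $\omega$ in place of $\chi(0)$. This changes the coupling, which is harmless because $\Phi(0)$ is deterministic. Finitely many $\omega$ determine the quadratic form. ∎

### A.4 Proof of Theorem 2

The next lemma adapts the norm-growth identity for scale-invariant weights (see Arora et al., 2019) to moving features and inexact orthogonality.

**Lemma 3.** *Given $K\succ0$ and $T$, there are $\tau,M_0>0$ with the following property. Let $t\le T$, let $a(0),\dots,a(t-1)\perp\mathbf 1$, and let*
$$u(s)=\rho(s)-\sum_{r<s}PK(s,r)a(r)\qquad(1\le s\le t).$$
*Suppose $\|K(s,r)-K\|_{\rm op}\le\tau$ and $|\rho(s)|\le\bar\rho$ throughout, and $|\langle a(s),u(s)\rangle|\le\Delta^2$ for $1\le s<t$. Then*
$$\max_{s<t}|a(s)|\le M_0\big(|u(t)|+\bar\rho+\Delta\big).$$

*Proof.* Put $\mu=\max_{s<t}|a(s)|$, $m_s=\sum_{r<s}a(r)$, and let $k_0$ be the least eigenvalue of $K$. Then $|PKm_s+u(s)|\le T\tau\mu+\bar\rho$. Therefore
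$$m_t^\top Km_t=\sum_{s<t}\big(a(s)^\top Ka(s)+2a(s)^\top Km_s\big)\ge k_0\mu^2-2T\Delta^2-2T\mu(T\tau\mu+\bar\rho).$$
On the other hand, $m_t^\top Km_t\le T\mu(|u(t)|+T\tau\mu+\bar\rho)$. With $\tau=k_0/(6T^2)$, these give
$$\tfrac12k_0\mu^2\le T\mu\big(|u(t)|+3\bar\rho\big)+2T\Delta^2.\qquad∎$$

Write $D(z)=\operatorname{diag}\phi'(z)$. For $|z|\le\sqrt B$ it is bounded above and below by positive constants. On $\mathbf 1^\perp$ we have $J_\epsilon(h)\succeq\epsilon\,\sigma_\epsilon(h)^{-3}I$.

**Step 1: the first gradient is rarely small.** We claim that
$$\mathbb E|A^l(0)|^{-11/4}<\infty\qquad(l\ge2).\tag{10}$$
Choose one sample from each class. The corresponding rows of $B\chi(0)$ form a positive stochastic matrix minus the identity. By Perron–Frobenius, $\chi(0)$ has rank at least $C-1$.

Hence $PD(Z^L)\chi(0)$ has $C-2\ge3$ singular values bounded below, uniformly in $Z^L$. Now $A^L(0)=J_\epsilon(H^L)PD(Z^L)\chi(0)\nu$, and $\sigma_\epsilon(H^L)$ has all moments. This gives (10) for $l=L$, and shows that $Q^L(0,0)$ has rank at least $3$.

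For $1<l<L$, we have $A^l(0)=\alpha J_\epsilon(H^l)PD(Z^l)g$ with $g=\sum_{k>l}\Gamma^k$. This Gaussian lies in $\mathbf 1^\perp$, is independent of $H^l$, and has rank at least $3$. Since $PD(Z^l)P$ is uniformly positive definite on $\mathbf 1^\perp$, (10) follows.

**Step 2: the limit is well defined.** Allow $\pi(1),\dots,\pi(T)$ to be arbitrary row-stochastic matrices. In this step, constants do not depend on $\eta,\alpha\le1$, on $f_0$, or on $\pi$.

Suppose that through the forward pass of step $t$,
$$|\theta(s)-\theta(0)|\le1,\qquad\|K^l(s,r)-K\|_{\rm op}\le\tau/2\quad(l<L).\tag{11}$$
Then the features and $v(t)$ are bounded. Since $J_0(h)Ph=0$, Lemma 3 applies with $\bar\rho=\Delta=0$. Almost surely,
$$M_0\sqrt B\,\sigma_0(H^l(t))\ge\max_{s<t}|A^l(s)|\ge|A^l(0)|>0\qquad(l\ge2).$$
Hence $|A^l(t)||A^l(s)|\le M|\delta^l(t)|$ for $s<t$. Descending from $l=L$, we bound $\delta^l(t)$, $Q^l(t,s)$ and $b^{l-1}(t)$ in turn, and finally $|q(t)|\le M$.

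Thus $|\theta(t+1)-\theta(0)|\le MT\eta^2$, and $\theta(1)=\theta(0)$ starts the induction. Normalized pre-activations are bounded, so for $l<L$ the skip connections give
$$|X^l(t+1)-X^1(0)|\le M(\eta^2+\alpha).$$
For $\eta_0$ small, this yields (11) at step $t+1$, one layer after another. Part 1 follows.

**Step 3: reduction to a deterministic sequence.** Take the seeds from one infinite sequence. Almost surely their empirical law converges weakly, and $\frac1n\sum_i|A^l_i(0)|^{-11/4}$ stays bounded. With probability tending to one:

- the errors at step $0$ are at most $n^{-1/3}$;
- $\max_i(|v_i(0)|+n^{-1/2}|q_i(0)|)\le n^{-1/3}$;
- $\|W^l(0)\|_{\rm op}\le3$, and every row and column of $\sqrt n\,W^l(0)$ has $\|\cdot\|_{11}\le3$.

The first two come from Lemma 2, and the third from Gaussian concentration. By Hölder's inequality, the third gives, for any array $g$,
$$\lambda^{-1}\max_i|(gW^l(0))_i|\le M\|g\|_{1.1},\qquad\lambda^{-1}\|gW^l(0)\|_2\le Mn^{-1/2}\|g\|_2,\tag{12}$$
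and likewise for the transpose.

Every subsequence of widths has a further subsequence along which, almost surely, these events hold eventually. Fix such an outcome. By compactness, it suffices to treat a subsequence along which each $\operatorname{softmax}(\eta nF_n(t))$ converges to some $\pi(t)$.

We show below that the order parameters converge to those of the limit driven by this $\pi$. Then $F_n(t)\to F(t)$ forces $\pi(t)$ to be supported on the maximizers of $F(t)$, which proves part 2. Constants may now depend on the outcome, on $\eta$ and on $\alpha$.

**Step 4: convergence.** Write $\sigma_i(t)=\sigma_{\epsilon/\lambda^2}(h^l_i(t))$ for the layer $l\ge2$ at hand. For steps $t\ge1$, we prove the following in the order of computation:

1. $x,v,\theta-\theta(0),b,\delta,q$ are bounded uniformly in $i$ and $n$.
2. $\|1/\sigma(t)\|_{1.1}$ is bounded.
3. The joint empirical law of the channel variables converges weakly to the limiting law, and $F_n(t)$, the kernels $K_n(t,s)$ with $s\le t$, and $Q_n(t,s)$ with $s<t$ converge.

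The updates of $v$ and $\theta$, and layer 1, preserve these statements by continuity.

*Forward through layer $l$.* The features $x^{l-1}$ are bounded. So $K^{l-1}_n(t,s)$ converges, and by (11) it is eventually within $\tau$ of $K$. By (12), $\max_i|\rho_i(t)|\le M$ and $\|\rho(t)\|_2\le Mn^{-1/2}$. Since $\sigma_0(H^l(t))>0$ almost surely, the continuous mapping theorem extends statement 3 to $h^l$, $z^l$ and $x^l$.

For $1\le s<t$, direct computation gives
$$|\langle a_i(s),Ph_i(s)\rangle|=|\gamma_i\langle\delta_i,z_i\rangle|\,\frac{\epsilon}{\lambda^2\sigma_i(s)^2}\le\frac M{n\,\sigma_i(s)^2}.\tag{13}$$
This is bounded, because $\sigma_i(s)^2\ge\epsilon/\lambda^2$. So in *every* channel Lemma 3 gives
$$\max_{s<t}|a_i(s)|\le M(\sigma_i(t)+1).\tag{14}$$

Call channel $i$ *good* if $|A_i(0)|\ge n^{-0.2}$ and $|\rho_i(s)|\le n^{-0.22}$ for all $s\le t$. By Markov's inequality, the fraction of other channels is at most $M(n^{-0.55}+n^{-0.56})$.

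In a good channel, for large $n$, we claim that $\sigma_i(s)\ge|a_i(0)|/(2M_0\sqrt B)$ for $1\le s\le t$. If this holds before step $s$, then (13) lets us apply Lemma 3 at step $s$ with
$$\Delta^2\le\frac M{n|a_i(0)|^2}\le Mn^{-0.2}|a_i(0)|^2,\qquad\bar\rho\le Mn^{-0.02}|a_i(0)|.$$
This gives the claim at step $s$.

In the other channels we use $1/\sigma_i\le M\sqrt n$. Altogether,
$$\frac1n\sum_i\sigma_i(t)^{-1.1}\le\frac Mn\sum_i|A_i(0)|^{-1.1}+Mn^{-0.55}n^{0.55}\le M,$$
which is statement 2.

*Backward through layer $l$.* Since $\delta^l(t)$ is bounded, $|a_i(t)|\le M/\sigma_i(t)$. By (14),
$$|a_i(t)||a_i(s)|\le M\big(1+1/\sigma_i(t)\big)\qquad(s<t).$$
By statement 2, these products are uniformly integrable. Together with weak convergence, this gives $Q^l_n(t,s)\to Q^l(t,s)$.

Also $\|a(t)\|_{1.1}\le M$ and $\|a(t)\|_2^2\le M(\sqrt n)^{0.9}$. By (12), $\tilde\rho(t)$ is bounded and tends to zero in $\|\cdot\|_2$. So $b^{l-1}(t)$ is bounded and converges jointly with the other variables. This closes the induction. ∎

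### A.5 Proof of Theorem 3

In (8) we have $\bar A^k=\sum_{l\ge k}A^l$. The first layer does not move at the first step of the limit, so $K^1(1,0)=K$. Let $\chi_b$ be the rows of $\chi=\chi(0)$. They are nonzero, because the labels are one-hot. The covariance of $H^L(0)$ dominates $K$, so the support of $Z^L(0)$ contains a neighborhood of $0$ in $\mathbf 1^\perp$.

**Regularity.** We first show that $Q^L(0,0)$ is positive definite on $\mathbf 1^\perp$. If $u\perp\mathbf 1$ is in its kernel, then
$$\big(u-z\langle z,u\rangle/B\big)^\top D(z)\chi=0\quad\text{for all small }z\perp\mathbf 1.$$
At $z=0$ this says $\sum_bu_b\chi_b=0$. The derivative at $z=0$ gives $\phi''(0)\sum_bz_bu_b\chi_b=0$ for all $z\perp\mathbf 1$, so $u_b\chi_b$ does not depend on $b$. Hence $u_b\chi_b=0$ for all $b$, and $u=0$.

The vectors $A^l(0)$ are uncorrelated, so $Q^3(0,0)\succeq Q^L(0,0)$. Thus $\Gamma^3$ is a non-degenerate Gaussian on $\mathbf 1^\perp$. For every $l\ge2$, it enters
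$$PH^l(1)=-\sum_{k=2}^lPK^{k-1}(1,0)\bar A^k(0)$$
only through the term $-PK\,J_\epsilon(H^2(0))\,PD(Z^2(0))\,\Gamma^3$.

Given the rest of the seed, $PH^l(1)$ is therefore Gaussian on $\mathbf 1^\perp$, with covariance at least a constant times $\sigma_\epsilon(H^2(0))^{-6}$. For $p=9/2<B-1$, it follows that
$$\mathbb E\,\sigma_0(H^l(1))^{-p}\le M\,\mathbb E\,\sigma_\epsilon(H^2(0))^{3p}<\infty.$$
There is no condition on ties when $T=1$, so Theorem 1 applies. With (7), it gives the first limit.

**The correlation.** Let $u$ run over an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^B$, and let $\mathbf e_c$ be the standard basis of $\mathbb R^C$. Define the linear functional
$$\ell(\Phi)=\sum_u\Big(\sum_c\Phi[u\mathbf e_c^\top]-\Phi[u\mathbf 1^\top]\Big).$$
It vanishes on the all-ones tensor, and on every form $\omega\mapsto\operatorname{tr}(\omega^\top\Sigma\omega)$. The form $\Phi(0)$ is of the second kind, because each $Q^e_\omega(0,0)$ is linear in $\omega\omega^\top$. It is nonzero and its off-diagonal class blocks vanish, so its entries are not all equal.

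By (5), $\Phi(1)=\Phi'+\eta^2\Phi''$, where $\Phi'$ and $\Phi''$ do not depend on $\eta$. The rows of $\chi$ sum to zero, so $v(1)=-\chi^\top\phi(Z^L(0))$ is orthogonal to $\mathbf 1$. Thus the whole backward pass vanishes for $\omega=u\mathbf 1^\top$. The readout term of (5) cancels in $\ell$, and the other terms are nonnegative. So for every $\eta\ge0$,
$$\ell(\Phi'+\eta^2\Phi'')\ge\mathbb E\Big[|v(1)|^2\sum_u\big|K^{L-1}(1,1)^{1/2}J_0(H^L(1))D(Z^L(1))u\big|^2\Big].\tag{15}$$

We check that the right side is positive.

- The vectors $J_0Du$ span $\{\mathbf 1,Z^L(1)\}^\perp$, which has dimension $B-2\ge4$.
- By the conditional Gaussianity above, $Z^{L-1}(1)$ has full support on a sphere of dimension $B-2$. The entrywise map $\phi$ is a diffeomorphism onto its image, so $K^{L-1}(1,1)$ has rank at least $B-2$. Its kernel has dimension at most $2$, so the sum over $u$ is almost surely positive.
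- If $v(1)=0$ almost surely, then $\sum_b\phi(z_b)\chi_b=0$ for all small $z\perp\mathbf 1$. The first derivative at $0$ makes all $\chi_b$ equal, and the second makes them zero. This is impossible.

Hence $\Phi'+\eta^2\Phi''$ is not a linear combination of $\Phi(0)$ and the all-ones tensor. Its correlation $r(\eta)$ with $\Phi(0)$ is therefore defined, continuous in $\eta\ge0$, and less than $1$. Correlation is invariant under scaling, so Theorem 1 gives $r_n(\eta)\to r(\eta)$. ∎

### A.6 Additional comments regarding the hypotheses

**Assumption A for softplus.** Let $\xi_b$ be the centered inputs. If $Ku=0$, then $\sum_bu_b\phi(\langle\xi_b,w\rangle)=0$ for all small $w$. Softplus is analytic and not a polynomial, so $\sum_bu_b\xi_b^{\otimes j}=0$ for some $j\ge B-1$. Such tensor powers of pairwise linearly independent vectors are linearly independent. Hence $u=0$.

**The moment condition is generic in the order parameters.** Take (8) as in Theorem 3, with arbitrary later minibatches, $c_{t0}\ne0$, and $4<p<(B-1)/T$. Treat the matrices $K^1(t,0)$, $1\le t\le T$, as free variables. Freeze the other order parameters and the residuals of steps $t\ge1$ at any values. Then $\mathbb E\Lambda_T^p<\infty$ for Lebesgue-almost every value of the free variables.

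To see this, note that $K^1(t,0)$ does not enter earlier steps, and enters each $PH^l(t)$ only through $-c_{t0}PK^1(t,0)\bar A^2(0)$. Integrating over a ball, for $t=T,\dots,1$ in turn, gives
$$\int\Lambda_T^p\le M\big(1+|\bar A^2(0)|^{-1}\big)^{pT}.$$
Conditioning on everything but $\Gamma^3$, as in Appendix A.5, shows that the right side has finite expectation. Fubini's theorem gives the claim.

So for these networks the condition can fail only on a null set of order parameters, for horizons up to about a quarter of the batch size. This does not prove that a particular training run avoids that set.
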